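# Improvement Directions for Safe Continuing Tasks via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns under safety constraints without being restarted must compute its primal and dual updates at whichever state it has reached. Calvo-Fullana, Chamon, and Paternain bounded the correlation between the resulting quantities and those at the initial state by means of the total variation distance between two occupation measures. They deduce both of their inequalities from a lemma on double integrals of vector-valued functions. In this paper, we give a direct proof. The safety inequality is the definition of total variation applied to the safe set, and the gradient inequality is the same definition integrated over a family of level sets. The argument also halves the constant in the first bound and replaces a coordinatewise norm by a diameter in the second. A two-state example attains both new bounds and shows that the original statement must be read with normalized value functions.

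## I. Introduction

A controller for a physical system must keep the state within an admissible region, even when no model of the dynamics is available. Constrained reinforcement learning (RL) addresses this requirement by imposing a lower bound on the discounted time spent in a safe set and applying a primal-dual method [2]. The policy gradients [3] on which the method relies depend on the initial state. In a continuing task, the system cannot be sent back to that state, so one needs to know whether gradients evaluated elsewhere are still useful.

Paternain, Bazerque, and Ribeiro answered this question for Gaussian policies with means in a suitable reproducing kernel Hilbert space [4]. Calvo-Fullana, Chamon, and Paternain then gave bounds for general parametrizations in terms of occupation measures [1, Theorem 1]. Related estimates of the gradient error caused by a mismatched state distribution appear in [5], [6]. To our knowledge, the theorem of [1] has received no proof other than the original one, which is already short. It expands each inner product as a double integral, regroups the integral, applies the Cauchy–Schwarz inequality, uses Hölder's inequality in each coordinate, and converts an $L^1$ norm into a total variation norm. The scalar safety bound is obtained as a special case of this vector estimate.

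This work proceeds in the opposite order. We observe that the safety bound requires no estimate, because it compares the masses of a single set. The gradient bound follows by integrating the same comparison over level sets. The auxiliary lemma, the product measure, the coordinatewise estimates, and the conversion between norms all disappear, and the constants that come out are optimal.

The tools are classical. Writing a function as an integral of indicators is the layer cake representation [7, Theorem 1.13]. It yields the known bound on a difference of expectations by oscillation times total variation, which is often proved by splitting a signed measure into its positive and negative parts [8, Section 12.1], [9, Proposition 10.3]. Our contribution is only to use this idea to shorten and sharpen the result of [1]. None of these results is assumed below. We also prove the policy gradient formula, which [1] quotes.

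## II. Problem Formulation

Consider a Markov decision process with measurable state and action spaces $\mathcal S$ and $\mathcal A$, a measurable reward $r(s,a)$, a measurable safe set $\mathcal S_{\rm safe}\subset\mathcal S$, and a discount factor $\gamma\in(0,1)$. For $\theta\in\mathbb R^d$, the policy $\pi_\theta(a|s)$ is a jointly measurable density with respect to a $\sigma$-finite measure $da$, such as Lebesgue or counting measure. Given a starting state $z$, define

$$
V_z(\theta)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,\pi_\theta,\ s_0=z\Big],\tag{1a}
$$

$$
U_z(\theta)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\mathbf 1(s_t\in\mathcal S_{\rm safe})\,\Big|\,\pi_\theta,\ s_0=z\Big].\tag{1b}
$$

The agent seeks to maximize $V_{s_0}(\theta)$ subject to $U_{s_0}(\theta)\ge c$. The choice of $c$ and its relation to the probability of remaining safe are studied in [2].

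The factor $1-\gamma$ in (1) matters. It is absent when the value functions are first defined in [1], but the policy gradient formula and the proof of Theorem 1 in that paper are those of the normalized functions (1). We adopt the normalization used in that proof. Section IV also gives the equivalent statement for unnormalized sums, and Section V shows that the inequalities are false if the factor is simply dropped.

Define the occupation measure, a probability measure on $\mathcal S$, by

$$
\rho_z(B)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\in B\mid\pi_\theta,\ s_0=z).\tag{2}
$$

For two starting states, let

$$
\Delta_{z,z'}=\rho_z-\rho_{z'},\qquad \|\Delta_{z,z'}\|_{\rm TV}=\sup_B|\Delta_{z,z'}(B)|,\tag{3}
$$

where $B$ ranges over measurable sets. This is the norm that [1] writes as $\frac12\|\Delta\|_1$. We only use the inequality $|\Delta(B)|\le\|\Delta\|_{\rm TV}$. It is equally immediate in that notation, since $\Delta(\mathcal S)=0$ gives $2|\Delta(B)|=|\Delta(B)|+|\Delta(\mathcal S\setminus B)|\le\|\Delta\|_1$.

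## III. Primal-Dual Learning for Safety

For a multiplier $\lambda\ge0$, set $r_\lambda(s,a)=r(s,a)+\lambda\mathbf 1(s\in\mathcal S_{\rm safe})$ and $V_z^\lambda=V_z+\lambda U_z$. With step sizes $\eta_\theta,\eta_\lambda>0$, the primal-dual updates are

$$
\theta_{k+1}=\theta_k+\eta_\theta\nabla V_z^{\lambda_k}(\theta_k),\qquad
\lambda_{k+1}=\big[\lambda_k-\eta_\lambda\big(U_z(\theta_k)-c\big)\big]_+ .\tag{4}
$$

When restarts are available, $z=s_0$. The continuing task algorithm of [1] uses instead the state $s_k$ reached at iteration $k$.

Both updates depend on $z$ only through $\rho_z$. For the dual update, (1b) and (2) give $U_z(\theta)=\rho_z(\mathcal S_{\rm safe})$. For the primal update, define, as in [1],

$$
Q_\theta^\lambda(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r_\lambda(s_t,a_t)\,\Big|\,\pi_\theta,\ s_0=s,\ a_0=a\Big],\qquad
D_\lambda(s)=\int Q_\theta^\lambda(s,a)\,\nabla_\theta\pi_\theta(a|s)\,da .
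$$

The policy gradient formula [3] then reads

$$
\nabla V_z^\lambda(\theta)=\int D_\lambda(s)\,\rho_z(ds).\tag{5}
$$

In [1], this formula is taken as given, with its regularity conditions left implicit. A reader who accepts it on the same terms may go directly to Section IV, which uses nothing else about the gradient. For completeness, we verify it under explicit conditions. The argument differentiates the performance difference identity of Kakade and Langford [10], as in [11, Lemma 6].

**Proposition 1.** *Let $r$ be bounded. Suppose that, on a ball around $\theta$, each map $\vartheta\mapsto\pi_\vartheta(a|s)$ is differentiable with $\|\nabla_\vartheta\pi_\vartheta(a|s)\|\le b(a)$, where $\int b(a)\,da<\infty$. Then $D_\lambda$ is bounded and (5) holds for every $z$.*

*Proof.* Omit $\lambda$ from $Q$, and let $C=\sup|r_\lambda|/(1-\gamma)$. Then $|Q_\vartheta|\le C$ and $\|D_\lambda(s)\|\le C\int b$. For small $h\in\mathbb R^d$, put

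$$
w_h(s)=\frac{V_s^\lambda(\theta+h)-V_s^\lambda(\theta)}{1-\gamma},\qquad
e_h(s)=\int(\pi_{\theta+h}-\pi_\theta)(a|s)\,Q_{\theta+h}(s,a)\,da .
$$

Conditioning on the first action and on the first transition gives, respectively,

$$
w_h(s)=e_h(s)+\int\pi_\theta(a|s)\,(Q_{\theta+h}-Q_\theta)(s,a)\,da,
$$

$$
(Q_{\theta+h}-Q_\theta)(s,a)=\gamma\,\mathbb E[w_h(s_1)\mid s_0=s,\ a_0=a].
$$

Since $w_h$ is bounded and $\gamma<1$, iterating these identities yields

$$
V_z^\lambda(\theta+h)-V_z^\lambda(\theta)=\int e_h(s)\,\rho_z(ds).\tag{6}
$$

By the mean value theorem, $|\pi_{\theta+h}-\pi_\theta|\le b(a)\|h\|$. Hence $e_h$, then $w_h$, and then $Q_{\theta+h}-Q_\theta$ are uniformly $O(\|h\|)$. It follows that

$$
\frac{(\pi_{\theta+h}-\pi_\theta)\,Q_{\theta+h}-\langle h,\nabla_\theta\pi_\theta\rangle\,Q_\theta}{\|h\|}
$$

tends to zero at every $(s,a)$ as $h\to0$, and its absolute value is at most $2Cb(a)$. Its integral against $da\,\rho_z(ds)$ tends to zero by dominated convergence. Together with (6), this proves (5). ∎

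## IV. Improvement Directions

We now compare the quantities in (4) at two states. Fix $\theta$ and $\lambda$, omit $\theta$ from the notation, and recall from [1] the norm

$$
\|D_\lambda\|_{\infty,2}=\Big(\sum_{i=1}^d\sup_{s}\,[D_\lambda(s)]_i^2\Big)^{1/2}.
$$

Since $\|D_\lambda(s)\|\le\|D_\lambda\|_{\infty,2}$ for every $s$, we have

$$
\operatorname{diam}D_\lambda:=\sup_{s,s'}\|D_\lambda(s)-D_\lambda(s')\|\le2\|D_\lambda\|_{\infty,2}.\tag{7}
$$

We take $D_\lambda$ to be bounded, since otherwise the constant in the gradient bound of [1] is infinite.

**Theorem 1.** *Let $z,z'\in\mathcal S$, and suppose that the policy gradient formula (5) holds, as it does under Proposition 1. Then*

$$
\big\langle\nabla V_z^\lambda,\nabla V_{z'}^\lambda\big\rangle\ \ge\ \|\nabla V_z^\lambda\|\Big(\|\nabla V_z^\lambda\|-(\operatorname{diam}D_\lambda)\,\|\Delta_{z,z'}\|_{\rm TV}\Big),\tag{8a}
$$

$$
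U_z\,U_{z'}\ \ge\ U_z\big(U_z-\|\Delta_{z,z'}\|_{\rm TV}\big).\tag{8b}
$$

Taking $z=s_0$, $z'=s_k$, $\theta=\theta_k$, and $\lambda=\lambda_k$, and using (7) and $U_z\ge0$, we recover the whole of [1, Theorem 1]:

$$
\big\langle\nabla V_{s_0}^{\lambda_k},\nabla V_{s_k}^{\lambda_k}\big\rangle\ \ge\ \|\nabla V_{s_0}^{\lambda_k}\|\Big(\|\nabla V_{s_0}^{\lambda_k}\|-2\|D_{\lambda_k}\|_{\infty,2}\,\|\Delta_{s_0,s_k}\|_{\rm TV}\Big),\tag{9a}
$$

$$
U_{s_0}U_{s_k}\ \ge\ U_{s_0}\big(U_{s_0}-2\|\Delta_{s_0,s_k}\|_{\rm TV}\big).\tag{9b}
$$

In words, the gradient at the current state is an ascent direction for the original objective whenever the occupation measures are close relative to the size of the original gradient. By (8a), only the variation of $D_\lambda$ across states affects how close they must be.

*Proof of Theorem 1.* Write $\Delta=\Delta_{z,z'}$. By (3),

$$
U_z-U_{z'}=\Delta(\mathcal S_{\rm safe})\le\|\Delta\|_{\rm TV},
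$$

and multiplying by $U_z\ge0$ gives (8b).

Next, let $g=\nabla V_z^\lambda$ and $g'=\nabla V_{z'}^\lambda$. Let $m$ and $M$ be the infimum and supremum of $f(s)=\langle g,D_\lambda(s)\rangle$, so that $f(s)=m+\int_m^M\mathbf 1(f(s)>u)\,du$. Integrate this identity against $\rho_z$ and $\rho_{z'}$ and subtract. By (5) and Fubini's theorem,

$$
\|g\|^2-\langle g,g'\rangle=\int_m^M\Delta(\{f>u\})\,du\le(M-m)\,\|\Delta\|_{\rm TV}.
$$

Since $M-m\le\|g\|\operatorname{diam}D_\lambda$ by the Cauchy–Schwarz inequality, (8a) follows. ∎

The dual step in (4) is governed by the sign of $U_z-c$, so it is useful to have (8b) for this slack as well. From $|U_z-U_{z'}|=|\Delta(\mathcal S_{\rm safe})|\le\|\Delta\|_{\rm TV}$ we obtain, for every $c$,

$$
(U_z-c)(U_{z'}-c)\ \ge\ |U_z-c|\,\big(|U_z-c|-\|\Delta_{z,z'}\|_{\rm TV}\big).
$$

Thus the two dual gradients have the same sign whenever $|U_z-c|>\|\Delta_{z,z'}\|_{\rm TV}$.

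For the unnormalized sums $V_z^\lambda/(1-\gamma)$ and $U_z/(1-\gamma)$, divide (8) and (9) by $(1-\gamma)^2$. The same inequalities then hold with $\|\Delta\|_{\rm TV}$ replaced by $\|\Delta\|_{\rm TV}/(1-\gamma)$.

Theorem 1 does not say when $\|\Delta\|_{\rm TV}$ is small. That question is treated separately in [1], under mixing assumptions that we do not use.

## V. Numerical Results

We illustrate the bounds on an example that can be computed exactly. Let $\mathcal S=\mathcal A=\{-1,+1\}$, $\mathcal S_{\rm safe}=\{+1\}$, and $r(s,a)=sa$. At each step, the next state is uniform, regardless of the current state and action. Take

$$
\pi_\theta(a|s)=\tfrac12(1+a\tanh\theta),\qquad\theta=0,\qquad z=+1,\qquad z'=-1,
$$

with any $\lambda\ge0$. The chain is ergodic, $z'$ is reachable from $z$ in one step, and Proposition 1 applies.

Each occupation measure places mass $1-\gamma$ on its starting state and spreads the remaining mass uniformly. Hence $\|\Delta_{z,z'}\|_{\rm TV}=1-\gamma$. Moreover, $Q_\theta^\lambda(s,a)-sa$ does not depend on $a$, and $\nabla_\theta\pi_\theta(a|s)=a/2$. Therefore $D_\lambda(s)=s$, with $\operatorname{diam}D_\lambda=2$ and $\|D_\lambda\|_{\infty,2}=1$, and

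$$
\nabla V_z^\lambda=1-\gamma,\qquad\nabla V_{z'}^\lambda=-(1-\gamma),\qquad U_z=1-\frac\gamma2,\qquad U_{z'}=\frac\gamma2 .
$$

Both (8a) and (8b) hold with equality for every $\gamma$. In particular, neither error term can be multiplied by a constant smaller than one.

The same example shows that the normalization is necessary. Without the factor $1-\gamma$ in (1), the two gradients are $1$ and $-1$. Inequality (9a) would then assert that $-1\ge2\gamma-1$, which fails for every $\gamma\in(0,1)$. For $\gamma=0.95$, the unnormalized safety values are $10.5$ and $9.5$, and (9b) would assert that $99.75\ge109.2$.

Finally, the gain in (7) can grow with the number of parameters. Take $\mathcal S=\{1,\dots,d\}$ with $d\ge2$, uniform transitions, $r(s,a)=a$, and $\pi_\theta(a|s)=\frac12(1+a\tanh\theta_s)$. At $\theta=0$, the same computation shows that $D_\lambda(s)$ is the $s$-th standard basis vector. The coefficient in (8a) is then $\sqrt2$, while that in (9a) is $2\sqrt d$.

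## VI. Conclusions

We have shown that both improvement direction bounds of [1] follow from comparing two occupation measures one set at a time. The safe set gives the bound for the constraint, and the level sets of one scalar function give the bound for the gradient. The proof needs no auxiliary lemma, and its constants are attained by a process with two states.

## References

[1] M. Calvo-Fullana, L. F. O. Chamon, and S. Paternain, "Towards safe continuing task reinforcement learning," arXiv:2102.12585, 2021.

[2] S. Paternain, M. Calvo-Fullana, L. F. O. Chamon, and A. Ribeiro, "Safe policies for reinforcement learning via primal-dual methods," arXiv:1911.09101, 2019.

[3] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," in *Advances in Neural Information Processing Systems 12*, 2000.

[4] S. Paternain, J. A. Bazerque, and A. Ribeiro, "Policy gradient for continuing tasks in non-stationary Markov decision processes," arXiv:2010.08443, 2020.

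[5] D. Mambelli, S. Bongers, O. Zoeter, M. T. J. Spaan, and F. A. Oliehoek, "When do off-policy and on-policy policy gradient methods align?" arXiv:2402.12034, 2024.

[6] W. Wang, X. Zhou, J. He, and X. Duan, "Analysis of on-policy policy gradient methods under the distribution mismatch," arXiv:2503.22244, 2025.

[7] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

[8] L. Younes, "Introduction to machine learning," arXiv:2409.02668, 2024.

[9] V. Deveaux and R. Fernández, "Partially ordered models," arXiv:1002.4868, 2010.

[10] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *International Conference on Machine Learning*, 2002.

[11] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786, 2019.
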